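# Optimal Lifelong MAPF Is EXPTIME-Complete, and the Cost of Group Decentralization Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Multi-Agent Path Finding (L-MAPF) is judged by throughput, and leading planners reduce it to a sequence of one-shot problems. DeWeese, Li and Qu recently justified two such reductions, rolling horizons and group decentralization, for a discounted reward. We study when they can be justified for throughput.

If every agent knows polynomially many of its future goals, a rolling horizon planner is near optimal on every map, and it can be run in a group decentralized way. If goals are revealed one at a time, computing the optimal throughput is EXPTIME-complete, and approximating it to inverse polynomial accuracy is PSPACE-complete. This holds on grid maps with 18 rows, one pickup and five drop-offs. It follows that no planner of polynomial size attains this accuracy, even with an exact one-shot solver, unless the polynomial hierarchy collapses. Finally, for two agents with multi-stop jobs on a fixed map of 23 cells, it is undecidable whether group decentralization loses any throughput.

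## 1 Introduction

In L-MAPF, agents move on a grid without colliding and receive a new goal whenever they reach the current one (Ma et al. 2017). The objective is the **throughput**, the long-run number of goals reached per timestep.

Rolling-Horizon Collision Resolution (RHCR) plans $H$ steps with a one-shot solver, executes some of them, and repeats (Li et al. 2021). Its group decentralized version, GD-RHCR, plans separately for each group of agents connected within a visibility radius $\mathcal V$. DeWeese, Li and Qu (2026) bound the losses of the two methods by terms of order $\gamma^H$ and $\gamma^{\min(\lfloor\mathcal V/2\rfloor+1,H)}$, where $\gamma$ is a discount factor. They read this as a duality between restricting time and restricting space.

A discounted value is dominated by roughly the first $1/(1-\gamma)$ steps, so these bounds do not control throughput. They also assume a near-optimal solver for the finite-horizon MDP, which is more than a one-shot solver provides when future goals are unknown. It has remained open whether L-MAPF reduces to one-shot MAPF at all. To our knowledge, nothing beyond NP-hardness was known about its complexity.

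### 1.1 Contributions

**With lookahead, both reductions work.** On every map, a version of RHCR with polynomial horizon and lookahead approaches the throughput of a planner that knows all future goals. It solves only NP optimization problems and is group decentralized (Theorem 4.1).

**Without lookahead, L-MAPF is EXPTIME-complete.** This is our main result (Theorem 6.1). It rules out a polynomial-time algorithm for the optimal throughput with no complexity assumption. It holds in the usual pickup and delivery model, with identical agents and independent uniform goals. Approximation is PSPACE-complete, which limits every planner built on a one-shot solver (Corollary 6.2). Small groups do not remove the difficulty: in our yes-instances, an optimal policy has $\mathcal V=2$ and never forms a group of three.

**Without lookahead, the duality fails.** The centralized optimum is computable, in polynomial time for two agents. Whether two group decentralized agents can match it is undecidable (Theorem 7.1).

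These results have two limits. The approximation gap is inverse polynomial, and we do not prove hardness for a constant factor. The undecidability result uses jobs with many stops and concerns exact equality.

## 2 Related Works

**Complexity of MAPF.** One-shot feasibility is polynomial (Kornhauser et al. 1984; Yu and Rus 2015). Optimization is NP-hard (Yu and LaValle 2013), also on grids (Banfi et al. 2017) and when agents arrive over time (Ma 2021). Geft (2023) encodes truth values by the direction of traffic in a channel and asks whether all agents can follow shortest paths. We use both ideas. PSPACE-completeness is known for modified one-shot problems, with uncertain destinations (Nebel et al. 2019) or large agents (Zhang et al. 2026).

**Lifelong MAPF.** Known guarantees concern eventual arrival at goals (Okumura et al. 2022; Agarwal 2026) or discounted reward (DeWeese and Qu 2024, 2025; DeWeese et al. 2026).

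**Stochastic and periodic control.** The closest precedent for Theorem 6.1 is the EXPTIME-completeness of queueing network control (Papadimitriou and Tsitsiklis 1999). Their input specifies customer classes and routing. Here all agents are alike, choose their own routes and can undo any move, so the map alone must assign them roles. We borrow periodic formulas from Orlin (1981) and sets with distinct differences from Erdős and Turán (1941). Disser et al. (2015) study two-way traffic in which the input lists the pairs that may pass each other.

**Decentralized control.** Undecidability is known for general distributed synthesis (Pnueli and Rosner 1990). Our argument follows the consensus games of Berwanger and van den Bogaard (2015) and adapts the word encoding of Wrochna (2018). Their games supply correlated observations. In L-MAPF the jobs are independent, and agents that see each other share everything.

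## 3 Motivation: From Discounted Reward to Throughput

**Model.** A map is a connected set of $N$ grid cells. At each step, each of $k$ agents waits or moves to one of its four neighbors. Two agents may not share a cell or swap cells. Each agent has a list of goals. It *reaches* its current goal by ending a step there, and the next entry then becomes current.

Except in Section 7, entries alternate between uniform draws from a pickup set and from a drop-off set. All draws are independent, and both sets are common to all agents. An instance specifies the map, the two sets, the start cells and the first goals.

We consider only *well-posed* instances: for every agent and every goal cell, some reachable configuration puts that agent on that cell. Moves are reversible, and any two reachable configurations are at most $\Delta=O(N^3)$ steps apart (Yu and Rus 2015). We take $\Delta\ge1$.

**Throughput.** The throughput of a policy is $\liminf_T \mathbb E[G_T]/T$, where $G_T$ counts the goals reached in $T$ steps. A policy has *lookahead* $\ell$ if it sees the next $\ell$ goals of every agent, including the current one. Let $\lambda_\ell$ be the supremum of the throughputs of such policies, and put $\lambda^*=\lambda_1$. Serving one goal at a time shows that $\lambda^*\ge1/\Delta$.

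**Definition 3.1 (group decentralization).** Join two agents if their shortest path distance is at most $\mathcal V$, and call the connected components *groups*. In a group decentralized policy, the members of each group pool everything they know and then choose their moves. An agent learns about the goals of others only in this way. The instance, a clock and random bits are shared. We write $\lambda^{GD}_{\mathcal V}$ for the supremum of the throughputs of these policies with lookahead one.

An agent *wastes* a step if it neither reaches its goal nor gets closer to it. Both of our lower bounds concern whether waste can be avoided forever.

## 4 Theory: Near Optimality of Rolling Horizons

Fix a reachable configuration $q$ whose cells form a connected set. One exists because, ignoring names, the agents can be moved to any $k$ cells.

Our version of RHCR first moves to $q$. Every $H$ steps, it gives the solver the next $H$ goals of each agent. The solver considers the $H$-step plans from $q$ back to $q$ in which every agent reaches at least one goal. It returns one whose number of goals is within a factor $1-\epsilon$ of the best, and this plan is executed in full.

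**Theorem 4.1.** *If $H\ge(k+1)(2\Delta+1)$, this planner has throughput at least*
$$(1-\epsilon)\lambda_\infty-O\!\left(k^2\Delta\sqrt{\frac{\log H}{H}}\right).$$
*It is group decentralized, with lookahead $H$, for every $\mathcal V\ge1$.*

The planner forms a single group when it replans, so the theorem concerns information and gives no parallel speedup.

Without lookahead, a rolling horizon still works if the solver returns an adaptive policy. Let $V_H(s)$ be the largest expected number of goals in $H$ steps from state $s$ with lookahead one.

**Theorem 4.2.** *For every reachable state $s$, we have $|V_H(s)/H-\lambda^*|=O(k^2\Delta/H)$. Repeating an optimal $H$-step policy has throughput $\lambda^*-O(k^2\Delta/H)$.*

Both proofs are in Appendix A. We next show that the second solver cannot be replaced by a one-shot solver.

## 5 Our Construction: Five Corridors and a Timetable

Agents shuttle between one pickup and five drop-offs along single-lane tracks. The passing places force a unique timetable, up to time reversal. An agent's position in that timetable becomes its role in a computation. We fix a lookahead $\ell$ and describe the five components in turn.

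**Referee.** A referee is a circuit with a state and a designated initial state. In each *turn*, a player sends a message and then $\mu$ independent coins are tossed. Each coin is 0 with probability $1/5$ and 1 with probability $1/5$. Otherwise it is *wild*, and the player sets it after seeing the toss. The circuit then updates its state and may reject.

**Lemma 5.1.** *For each $L\in\mathrm{EXPTIME}$, an input $w$ can be turned in polynomial time into a referee with these properties.*

1. *If $w\in L$, some strategy is never rejected from the initial state, whatever the coin values.*
2. *If $w\notin L$, there are $R$ and $\beta>0$ such that, from every state, every strategy is rejected within $R$ turns with probability at least $\beta$.*

*For the PSPACE-complete language* TQBF, *we can take $R$ polynomial and $\beta=1/2$.*

**Formula.** Choose $B\ge12\ell$ with $B+1$ a power of two. We spread each turn over $B+1$ *rounds*. Round $t$ has a bit vector $x_t$ holding a counter, a message, a referee state, coin variables $u^1_t,\dots,u^\mu_t$ and delay bits $h^1_t,\dots,h^B_t$. We require the following of consecutive rounds.

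- The counter increases by one modulo $B+1$.
- The message changes only when the new counter is $0$.
- The state changes only when the new counter is $B$. It is then updated using the message and this round's coin variables, and the referee does not reject.
- $h^1_t=u^1_{t-1}$ and $h^j_t=h^{j-1}_{t-1}$ for $j>1$. Hence $h^B_{t+B}=u^1_t$.

By adding gate variables to $x_t$, we write these requirements in 3-CNF. For each variable $v$, add a partner $\bar v$ and the clauses $v_t\vee\bar v_t$ and $\neg v_t\vee\neg\bar v_t$. Replace every other negative literal by the corresponding partner. Call the result $\psi(x_{t-1},x_t)$. Each clause either has the form $\neg v_t\vee\neg\bar v_t$ or consists of three positive literals, with repetition allowed.

**Timetable.** Let $k\ge23$ be a prime, to be chosen below. For $0\le i<k$ and $1\le m\le k$, put
$$K=16k^6,\qquad a_i=K+16(k^2i^2+i),\qquad A(i,m)=a_i+\dots+a_{i+m-1},$$
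with subscripts modulo $k$. Let $P=A(0,k)$ and $D=P/2$. In the timetable, each agent visits the pickup every $P$ steps, and agent $i+1$ does so $a_i$ steps after agent $i$.

The *layer* of a cell is its distance from the pickup. All drop-offs will lie in layer $D$. A *trip* consists of an outbound leg and an inbound leg. The outbound agent $i$ crosses the inbound agent $i+m$ in layer $A(i,m)/2$. For $m<k$, we call this layer the *site* of the pair $(i,i+m)$.

**Lemma 5.2.** *We have $mK\le A(i,m)<mK+K/k$. The $k(k-1)$ sites are distinct multiples of $8$. They lie in $[K/2,\,D/2-K/5]$ when $m<k/2$, and in $[D/2+K/5,\,D-K/2]$ otherwise.*

**Map.** A *bump* at a cell $(x,y)$ of a horizontal lane deletes $(x+1,y)$ and adds $(x,y+1)$, $(x+1,y+1)$ and $(x+2,y+1)$. It lengthens the lane by two. A *bay* is the extra cell $(x-1,y+1)$. It has the same two neighbors as $(x,y)$, so opposing agents can pass there.

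The map has three parts, from left to right.

1. The *stem* runs along row 8 from the pickup to layer $D/2$. It has a bump with a bay at each site in its range.
2. A column through the end of the stem joins five *corridors*, with corridor $c$ on row $4(c-1)$. Corridor 3 starts with four bumps, and corridors 2 and 4 with two each, placed at every fourth column. This equalizes their layers. Every corridor then has a bump at each remaining site, and ends in layer $D-14$.
3. The end piece in Figure 1 attaches the five drop-offs, all in layer $D$.

```
corridor 5   ooooooooooooooooooooo
             ..............o.....o
             ..Doooooooooooo.....o
             ..............o.....o
corridor 4   ooooooooooooooo.ooo.o
             ..............o.o.o.o
             ..Doooooooooooo.o.o.o
             ..............o.o.o.o
corridor 3   ooooooooooooooooo.ooD
             ..............o.....o
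             ..Doooooooooooo.....o
             ..............o.....o
corridor 2   ooooooooooooooo.....o
             ..............o.....o
             ..Doooooooooooo.....o
             ..............o.....o
corridor 1   ooooooooooooooooooooo
```
*Figure 1: The end piece. Dots are obstacles and D marks a drop-off. The corridors end on the left of the two full columns.*

The *menu* of a drop-off is the set of corridors used by shortest paths to it from the pickup. The five menus are
$$\{1,2\},\quad\{2,3\},\quad\{3,4\},\quad\{4,5\},\quad\{1,3,5\}.$$

**Roles.** A role consists of a leg and of variable labels on some of the corridors. Round $t$ has the following roles.

| Role | Leg | Labels on corridors 1 to 5 |
|---|---|---|
| Coin, for each coin variable $u$ | in | $(u_t,\bar u_t,-,u_t,\bar u_t)$ |
| Keepers, for each variable $v$ (partners included) and $c\le4$ | one in, one out | $v_t$ on $c$ and $c+1$ |
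| Clause $\neg v_t\vee\neg\bar v_t$ | in | $(v_t,-,\bar v_t,-,\bar v_t)$ |
| Clause $v^1\vee v^2\vee v^3$ of $\psi(x_{t-1},x_t)$ | out | $(v^1,-,v^2,-,v^3)$ |

Each coin role is given to one agent, and every other role to $\rho$ agents. For general $L$ we take $\rho=1$. For TQBF, the value is fixed in Appendix B and is logarithmic.

Take the least prime $k\ge\max(23,|w|)$ that is at least five times the number of agents in a round. Split $0,\dots,k-1$ into five intervals, called *blocks*, whose sizes differ by at most one. Each block lists its coins, its other inbound roles, its outbound roles, and finally spare agents without labels. The blocks play the rounds in cyclic order, one trip per round. Round subscripts in labels are read modulo five.

We can now place the remaining bays.

> Corridor $c$ has a bay at the site of $(i,j)$, unless $i$ has an outbound role, $j$ has an inbound role, and they have the same label on $c$.

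In the exceptional case, $j$ lies earlier in the block of $i$ or in the preceding block. It therefore precedes $i$ by fewer than $k/2$ places, and their site does lie in the corridors. Moreover, on the two trips that cross there, the label refers to the same round.

An agent that takes a labeled corridor on the leg of its role makes a *claim*. Taking an odd corridor outward or an even corridor inward claims that the label is 1. The other two cases claim that it is 0. So a bay is missing exactly where two agents would make opposite claims about one variable in one corridor.

A coin agent with menu $\{1,2\}$ must claim $u_t=0$ or $\bar u_t=1$, and we say its coin shows 0. With menu $\{4,5\}$ it must claim $u_t=1$ or $\bar u_t=0$, and its coin shows 1. The other three menus contain the unlabeled corridor 3, and the coin is wild.

The instance starts on the timetable, one step before round 1. Each agent is on a trip that uses a corridor unlabeled for that agent.

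## 6 Theory: Hardness of Optimal Throughput

**Theorem 6.1.**

1. *Deciding whether $\lambda^*\ge\theta$ for a given rational $\theta$ is EXPTIME-complete.*
2. *$\lambda^*$ can be computed to relative error $\epsilon$ in space polynomial in $N$ and $1/\epsilon$. For some constant $c$, this task is PSPACE-hard when $\epsilon=N^{-c}$.*
3. *For every fixed rational $\gamma\in(0,1)$, deciding whether $V^*(s)\ge\theta$ in the discounted MDP of DeWeese et al. (2026), with goals drawn as above, is EXPTIME-complete.*

*All lower bounds hold on maps with 18 rows, one pickup and five drop-offs. Those in parts 1 and 2 also hold for $\lambda_\ell$ with any fixed $\ell$, and for $\lambda^{GD}_{\mathcal V}$ with any $\mathcal V\ge2$.*

The theorem also limits policies. A *controller* for an instance is a Boolean circuit with random bits and SAT oracle gates. It maps the current state and its own memory to the next moves and a new memory. Polynomial size suffices for RHCR or GD-RHCR on the current goals, with any polynomial horizon and an optimal solver that breaks ties lexicographically. It also suffices for any guidance graph or learned policy of polynomial size, however long it took to train.

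**Corollary 6.2.** *Suppose that every instance has a controller of size $N^{O(1)}$ with throughput at least $(1-N^{-c})\lambda^*$. Then $\mathrm{PSPACE}=\Sigma_3^p$.*

Theorem 4.1 attains this accuracy with polynomial lookahead, so that hypothesis is essential unless the hierarchy collapses. Both results rest on the next two lemmas. All proofs are in Appendix B.

**Lemma 6.3.** *The instance is well-posed. If $w\in L$, a group decentralized policy with $\mathcal V=2$ never wastes a step and never forms a group of more than two agents.*

**Lemma 6.4.** *If $w\notin L$, there are $T_0$ and $\beta'>0$ with the following property. From any state and history, any policy with lookahead $\ell$ wastes a step or causes a collision within $T_0$ steps with probability at least $\beta'$. For* TQBF, *$T_0$ is polynomial and $\beta'=1/10$.*

## 7 Theory: Undecidability of Group Decentralization

We now allow tasks with many stops. A *job* is a finite sequence of goals. Each agent draws its jobs independently and uniformly from a common finite catalog. It learns a job in full when it finishes the previous one. For two agents, $\lambda^*$ is the value of an MDP of polynomial size.

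**Theorem 7.1.** *For two agents on a fixed map of 23 cells, it is undecidable, given the catalog, whether $\lambda^{GD}_2=\lambda^*$.*

**Words.** Let $\Sigma$ be an alphabet with distinct letters $z_0,z_1$, and let $E\subseteq\Sigma^2$. An *$E$-word* is a word whose consecutive pairs all lie in $E$. Two $E$-words are *linked* if a sequence of $E$-words leads from one to the other, changing one letter at a time and never the first. Call $E$ *ambiguous* if some word ending in $z_0$ is linked to some word ending in $z_1$.

**Lemma 7.2.** *Ambiguity is undecidable.*

**Map.** Take the ring of eight cells around an obstacle at the origin, with stations $s_1=(-1,0)$ and $s_2=(1,0)$. Join the stations by an aisle of length 16 with corners $(-3,0)$, $(-3,3)$, $(3,3)$ and $(3,0)$. Its midpoint is $o=(0,3)$. The agents start on the two stations.

**Jobs.** Add to $\Sigma$ a letter $\sigma$ that occurs in no pair of $E$, and put $Q=20+14|\Sigma|$. Each letter gives a job that follows a closed walk of $2Q$ steps from $s_1$.

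The first half of the walk is based at $s_1$ and the second at $s_2$. Each half consists of 16 waiting steps, one *slot* of 14 steps for each letter, and a four-step *crossing* along the ring to the other station. In a slot the agent either waits or *probes*, walking seven steps toward $o$ and back.

- In its first half, job $b$ probes in slot $a$ exactly when $(a,b)\notin E$.
- In its second half, job $b$ probes only in slot $b$.
- Job $\sigma$ replaces its first $Q+16$ steps. It walks to $o$, occupies $o$ at times $8,\dots,Q+7$, walks on to $s_2$, and waits there.

The goals of a job are the positions of its walk at all times $1,\dots,2Q$, except the three inner positions of each crossing. A crossing may thus go either way around the ring. There are two exceptions, in which the inner positions are also goals. The first crossing of $z_0$ is clockwise, and the first crossing of $z_1$ is counterclockwise.

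**Lemma 7.3.** *For this catalog, $\lambda^{GD}_2=\lambda^*$ if and only if $E$ is not ambiguous.*

Theorem 7.1 follows from these two lemmas, which are proved in Appendix C. The mechanism is that two agents also learn something when they do not meet, and this correlates their independent jobs.

## 8 Conclusion and Future Work

Whether L-MAPF reduces to one-shot MAPF depends on when goals are revealed. With polynomial lookahead, rolling horizons and group decentralization both preserve throughput up to any inverse polynomial error. With bounded lookahead, the problem is provably intractable, and for multi-stop jobs the cost of group decentralization is undecidable.

Two questions remain. Is approximation within some constant factor PSPACE-hard? Does undecidability persist for plain pickup and delivery?

## Appendix A. Proofs: Rolling Horizons

The number of goals an agent reaches is the length of the longest prefix of its list that is a subsequence of its trajectory. Inserting steps into a plan therefore never lowers this number. A *detour* puts a chosen agent on a chosen goal cell and then restores the configuration. It takes at most $2\Delta+1$ steps. Put $C=k(2\Delta+1)+1$.

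**Proof of Theorem 4.1.** For given finite or infinite lists, let $f$ be the largest number of goals attainable in $H$ steps from any reachable configuration. Deleting an entry lowers $f$ by at most one. Inserting an entry lowers it by at most $k(2\Delta+1)$, since we can add a detour and drop the last $2\Delta+1$ steps. So one insertion, deletion or replacement changes $f$ by at most $C$.

For $n\in\mathbb N^k$, let $f(n)$ be the value after the first $n_i$ entries of list $i$ are removed. It depends only on the next $H$ entries of each list. Removing one or two further entries makes each list start with a random pickup. Hence there is a number $W$ with $|\mathbb Ef(n)-W|\le2kC$ for all $n$.

A planner's position in the lists depends on their contents. As in Alexander (1994), we handle this by a maximum over all possible positions. Consider at most $(H^2+1)^{kJ}$ random variables $Z$. Suppose each depends on at most $JkH$ independent entries and changes by at most $C$ when one entry is replaced. McDiarmid (1989) gives $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2JkHC^2/8}$. By the usual bound for sub-Gaussian maxima,
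$$\mathbb E\max_Z(Z-\mathbb EZ)\le J\eta,\qquad \mathbb E\max_Z(\mathbb EZ-Z)\le J\eta,\qquad \eta=kC\sqrt{\tfrac12H\ln(H^2+1)}.\tag{1}$$

*Upper bound.* Over $J$ windows of length $H$, any policy divides the lists into $J$ consecutive segments. There are at most $(H+1)^{kJ}$ such divisions. For a fixed division, let $Z$ be the sum of the values of $f$ on its segments. The segments are disjoint, so (1) applies. Shortening lists cannot raise $f$, so $\mathbb EZ\le J(W+2kC)$. The policy reaches at most $\max Z$ goals. Thus
$$\lambda_\infty H\le W+2kC+\eta.$$

*Lower bound.* Let $n^j$ be the planner's position in the lists at the start of window $j$. One admissible plan makes a detour for each agent, moves to the start of an optimal plan for $f(n^j)$, follows it as long as time permits, and returns to $q$. The window therefore yields at least $(1-\epsilon)(f(n^j)-(k+1)C)$ goals.

Every agent advances in every window. So for fixed $0\le r<H$, each coordinate of the sequence $n^r,n^{r+H},\dots,n^{r+(J-1)H}$ increases by between $H$ and $H^2$ from one term to the next. There are at most $(H^2+1)^{kJ}$ such sequences. For a fixed sequence, the values $f(n)$ depend on disjoint entries. By (1), their expected sum along the planner's own sequence is at least $J(W-2kC-\eta)$.

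Sum over $r$ and compare with the upper bound. The additive loss per step is $O((\eta+kC)/H)$, as claimed. The agents form one group in $q$, and between visits to $q$ they only follow the stored plan. ∎

**Proof of Theorem 4.2.** We first show that $V_H(s')\ge V_H(s)-3kC$ for any two reachable states.

From $s'$, use detours until every agent has reached at least two goals, and then move to the configuration of $s$. This takes at most $3k(2\Delta+1)$ steps. Now copy a simulated optimal run from $s$. Each simulated list begins with the agent's goal in $s$. It continues with the real list from entry two or three, whichever preserves the alternation. The simulated lists thus have the correct law.

By induction, each real agent is at least as far along the real list as its simulated copy. So every goal needed by the simulation has been revealed, and the real agent reaches at least as many goals. The initial delay costs at most $3kC$ goals.

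Splitting time into windows gives $\lambda^*\le\max_sV_H(s)/H$. Repeating an optimal $H$-step policy attains at least $\min_sV_H(s)/H$. These two bounds differ by at most $3kC/H$. ∎

## Appendix B. Proofs: Hardness

### B.1 The referee and the timetable

**Proof of Lemma 5.1.** Every language in EXPTIME is decided by an alternating machine in polynomial space (Chandra et al. 1981). We may assume that binary existential and universal moves alternate, and that every run halts within $2^s$ pairs of moves, with $s$ polynomial. Halting configurations stay fixed.

The referee stores a configuration and an $s$-bit counter. In each turn, the message chooses the existential move and a single coin chooses the universal move. When the counter wraps around, the referee rejects unless the configuration is accepting, and restarts the machine on $w$.

If $w\in L$, the existential winning strategy is never rejected. Otherwise, a restart occurs within $2^s$ turns from any state. The coins then follow the universal winning strategy with probability at least $5^{-2^s}$.

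For TQBF we use the protocol of Shamir (1992) in the form given by Shen (1992). It has polynomially many turns $R_0$ and a polynomial degree bound $d$, and it works over any finite field. The verifier holds a claim, initially that $w$ is true. In each turn it checks a polynomial sent by the prover and replies with a field element, which determines the next claim. The last claim is checked directly. If $w$ is true, the honest prover passes for all replies. If a claim is false and the polynomial passes, at most $d$ replies make the next claim true.

Take the least $\mu$ with $R_0d(4/5)^\mu\le1/2$, and a prime field of size between $2^\mu$ and $2^{\mu+1}$. The referee runs the verifier, reads the coins as a reply in binary, and restarts every $R_0$ turns. An invalid turn counter also causes a restart. A given reply agrees with all non-wild coins with probability $(4/5)^\mu$. So a false claim survives a full run with probability at most $1/2$, and $R=2R_0$ suffices. ∎

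**Proof of Lemma 5.2.** We have
$$A(i,m)/16=mk^6+k^2\sum j^2+\sum j,$$
where $j$ runs over the $m$ subscripts, reduced to $\{0,\dots,k-1\}$. Here $\sum j<k^2$, and the last two terms total less than $k^5$. This gives the inequality. It also shows that $A(i,m)$ determines $m$, $\sum j^2$ and $\sum j$.

Since $\sum j\equiv mi+m(m-1)/2\pmod k$ and $k$ is prime, it determines $i$ when $m<k$. For $m\le(k-1)/2$, the site is below $kK/4-K/4+K/(2k)\le D/2-K/5$. The other range follows because the sites of $(i,j)$ and $(j,i)$ sum to $D$. ∎

### B.2 Yes-instances

**Proof of Lemma 6.3.** Corridors 1 and 2 lie on a cycle with far more than $k$ cells, onto which all agents can be moved. By circulating, any chosen agent can leave the cycle toward the stem. The others can park inside corridor 1, and the chosen agent can then walk to any goal. So the instance is well-posed.

Now let $w\in L$. Let $x_0$ hold the initial referee state and counter $B$. Set wild coins to 0 and follow the winning strategy. This defines $x_t$ from the coins of rounds up to $t$, and $\psi(x_{t-1},x_t)$ always holds.

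All agents follow the timetable along shortest paths, and inbound agents use the bays. On the leg of its role, each agent takes a corridor from its menu that is unlabeled or makes a true claim. Such a corridor exists in each case.

- No menu contains another. So a keeper or clause agent has an unlabeled choice unless its menu equals its set of labeled corridors.
- In that case, the two corridors of a keeper make opposite claims, and a clause agent can choose a true literal.
- A coin agent has corridor 3 available, or else both of its claims are true.

Agents on the same kind of leg are at least $K$ layers apart, and opposing agents cross at their site. Two true claims are never opposite, so opposing agents in the same lane always find a bay. There is no collision and no waste.

Agents $i$ and $i+1$ are at distance two when they pass in the stem. This happens after $i$ has drawn its drop-off and before $i+1$ reaches the pickup. Agent $i$ then hands over all drop-offs drawn so far. Coin agents come first in their block and need only their own menu. Every other agent of round $t$ knows $x_{t-1}$ and $x_t$ when it departs. So the policy is group decentralized with $\mathcal V=2$. By the spacing of $K$ layers, no agent ever sees two others. ∎

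### B.3 No-instances

Say that the agents are *on time* if each makes consecutive trips along shortest paths, and agent $i+m$ visits the pickup $A(i,m)$ steps after agent $i$, up to an error of one, for all $i$ and $m<k$.

**Lemma B.1.** *Suppose that all agents make consecutive shortest trips, with no collision during $2P$ steps. After renaming the agents, either this motion or its time reversal is on time.*

*Proof.* Take two agents whose visits to the pickup are $\delta\le D$ steps apart modulo $P$. They cross in the stem at position $\delta/2$, which is a cell or the middle of an edge. To avoid a collision, some bay must lie in a layer $s$ with $|2s-\delta|\le1$. Hence $\delta$ is within one of some $A(i,m)$ with $m<k$. The same is then true of $P-\delta$.

List the cyclic gaps between visits as $\delta_0,\dots,\delta_{k-1}$, with $\delta_j$ within one of $A(i_j,m_j)$. We have $\delta_j\ge m_jK-1$, and the gaps sum to $P<(k+1)K-k$. So every $m_j$ equals one.

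The sum $\delta_j+\delta_{j+1}$ is also within one of some $A(i,m)$. Thus $a_{i_j}+a_{i_{j+1}}$ is within three of $A(i,m)$. Both are multiples of 16, so they are equal. As in the proof of Lemma 5.2, we get $m=2$, and the two pairs of subscripts have the same sum and the same sum of squares. The pairs therefore coincide, which gives $i_{j+1}\equiv i_j\pm1\pmod k$.

These $k$ signs sum to a multiple of $k$. Since $k$ is odd, they are all equal. Reversing time if necessary, we can name the agents so that the gap from $i$ to $i+1$ is within one of $a_i$. By induction on $m$, the time from $i$ to $i+m$ is within two of $A(i,m)$. It is also within one of a multiple of 16, so it is within one of $A(i,m)$. ∎

Call a round *covered* if each of its keeper and clause roles has an agent whose menu equals the role's set of labeled corridors.

**Lemma B.2.** *Consider consecutive covered rounds in a collision-free motion that is on time. The trips of round $t$ determine a vector $x_t$. These vectors satisfy $\psi$ and agree with every non-wild coin.*

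*Proof.* Fix a variable $v_t$. Let $O$ and $I$ be the sets of corridors in which its outbound and inbound keepers make claims. For an outbound and an inbound agent with the same label on a corridor, the bay at their site is missing. All other bays are at least eight layers away. So $O$ and $I$ are disjoint.

By coverage, both sets meet each of $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,5\}$. Hence one set is $\{1,3,5\}$ and the other is $\{2,4\}$. Put $v_t=1$ exactly when $O=\{1,3,5\}$.

Any agent making a false claim about $v_t$ would collide with a keeper, so all claims are true. Each clause has an agent that makes a claim, so each clause holds. In particular, $\bar u_t=\neg u_t$. The claim made by the agent of a non-wild coin then forces $u_t$ to equal that coin. ∎

**Proof of Lemma 6.4.** Call a wasted step or a collision a *fault*. Put $n=(B+1)(R+2)$ and $T_0=(n+\ell+6)P$.

Every cell is within $2D$ of every goal. If there is no fault in the first $2P$ steps, every agent has reached the pickup as a goal, and its later visiting times are fixed until a fault occurs. If these times violate the conclusion of Lemma B.1, a fault is certain. Otherwise, name the agents as in that lemma.

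Take the first $n$ complete rounds that begin after time $(\ell+2)P$. Their drop-offs are not visible at time $2P$, so they are independent and uniform. All these rounds are covered with a positive probability $p$ that does not depend on the history. If a round has $n_1$ roles, then $p\ge1-nn_1(4/5)^\rho$. For TQBF, choose the least $\rho$ that makes this at least $1/2$.

Condition on the drop-offs of all non-coin agents in these rounds, and suppose that the rounds are covered. The coins keep their distribution.

The trips of a round end when the same agents depart again, five rounds later. A drop-off becomes visible at most $5\ell$ rounds before its trip begins. Since $B\ge12\ell$, we obtain:

> $(*)$ The vector of a round is determined before any coin of the round executed $B$ places later is visible.

*Case 1: the motion is on time.* Until a fault occurs, Lemma B.2 turns the policy into a player for the referee. The player's messages are read from the rounds with counter $0$, and its choices for wild coins from the rounds with counter $B$. After a fault, let it play arbitrarily. By $(*)$, the coins of each turn are independent of that turn's message and of all earlier play. So this is a valid randomized strategy.

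The $n$ rounds contain $R$ full turns. The player is therefore rejected with probability at least $\beta$. Since $\psi$ forbids rejection, a fault has then occurred.

*Case 2: the reversed motion is on time.* Reversal preserves shortest trips, their drop-offs and the absence of collisions. So Lemma B.2 applies, but the rounds are executed in decreasing order. It requires $h^B_{t+B}=u^1_t$. By $(*)$, the left side is determined before the coin on the right is visible. That coin shows the opposite value with probability $1/5$.

In both cases we may take $\beta'=p\min(\beta,1/5)$. For TQBF this is at least $1/10$. ∎

### B.4 The theorem and its corollary

**Proof of Theorem 6.1.** Apart from an agent's first goal, each goal needs at least $D$ unwasted steps. If $W_T$ counts the wasted steps up to time $T$, then
$$G_T\le\frac{kT-W_T}{D}+k.\tag{2}$$
If $w\in L$, Lemma 6.3 gives $\lambda^{GD}_{\mathcal V}=\lambda^*=\lambda_\ell=k/D$ for all $\mathcal V\ge2$. If $w\notin L$, applying Lemma 6.4 to consecutive windows gives
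$$\lambda^{GD}_{\mathcal V}\le\lambda^*\le\lambda_\ell\le\frac kD\left(1-\frac{\beta'}{kT_0}\right).$$
The map has $O(k^7)$ cells and is built in polynomial time. This proves hardness in part 1. For TQBF, choose $c$ with $N^{-c}\le1/(40kT_0)$. Relative error $N^{-c}$ then separates the two cases, which proves hardness in part 2.

In the discounted MDP, each goal earns a reward $r_{goal}>0$ and each collision is penalized. Let $d_i$ be the initial distance of agent $i$ from its goal. Then
$$V^*(s)\le r_{goal}\sum_i\frac{\gamma^{d_i}}{1-\gamma^D}.$$
An optimal policy exists, so equality holds exactly when some policy almost surely has no fault. By Lemmas 6.3 and 6.4, this means $w\in L$. The bound is a rational with polynomially many bits, so part 3 is hard as well.

For membership, the MDP has exponentially many states and actions. Its optimal average and discounted rewards are computable by linear programming (Puterman 1994), which settles parts 1 and 3.

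For part 2, Theorem 4.2 and $\lambda^*\ge1/\Delta$ show that it suffices to compute $V_H(s)$ for some $H=O(k^2\Delta^2/\epsilon)$. Depth-first evaluation of the Bellman recursion does so in polynomial space. ∎

**Proof of Corollary 6.2.** Apply the reduction to a formula $w$. If $w$ is true, (2) shows that the promised controller wastes at most $1/40$ of a step per window of length $T_0$, on long-run average. So from some state and memory content, its probability of a fault within $T_0$ steps is at most $1/20$. If $w$ is false, Lemma 6.4 makes this probability at least $1/10$ for every controller, state and memory content.

We can therefore guess these three objects and estimate the probability by simulation. This places TQBF in $\mathrm{MA}^{\mathrm{SAT}}$, which is contained in $\Sigma_3^p$. ∎

## Appendix C. Proofs: Undecidability

**Proof of Lemma 7.2.** We reduce from halting on an empty tape, in three steps.

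*Rewriting rules.* Take a deterministic machine whose tape extends to the left from a marked cell. It starts on that cell, moves left first, moves at every step, and never re-enters its start state. It never moves right from the marked cell. If it halts, it does so on that cell, in a fixed state and over a fixed symbol.

Write configurations as strings, with a head symbol $(p,s)$ for state $p$ over symbol $s$, and with $\square$ for unvisited cells. The marked versions of symbols are *end symbols*. Let $e_0$ and $e_1$ be the end symbols of the starting and halting head. The transitions are rules
$$c\,(p,s)\to(p',c)\,s'\qquad\text{or}\qquad(p,s)\,c\to s'\,(p',c),$$
which leave the mark in place. In the first form, $c=\square$ is allowed and becomes an ordinary blank. For $e_0$ we keep only the rule with $c=\square$. In the second form, $c\ne\square$.

Used in either direction, the rules preserve the number of head symbols. A string with one head has at most one successor, and none if it ends in $e_1$. So the property that the forward run ends in $e_1$ is invariant under both directions. Hence the machine halts exactly when some string $\square^ne_0$ can be rewritten, using both directions, to a string ending in $e_1$.

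*Changing one symbol at a time.* For each rule $r:ab\to a'b'$, introduce new symbols $r_1,r_2$, where $r_2$ is an end symbol exactly when $b$ is. Replace $r$ by four *small rules*:
$$ab\leftrightarrow ar_2\leftrightarrow r_1r_2\leftrightarrow r_1b'\leftrightarrow a'b'.$$
Decode a string by reading $r_1r_2$ as $ab$, any other $r_2$ as $b$, and any other $r_1$ as $a'$. A small rule either leaves the decoded string unchanged or applies $r$ to it in one direction. So the same halting criterion holds for the small rules.

*Letters.* Call a pair $ab$ *legal* if $a$ is not an end symbol, and $b\in\{\square,e_0\}$ implies $a=\square$. A letter consists of a left set and a right set of symbols. There are three kinds.

- A *plain* letter is $(\{a\},\{b\})$ for a legal pair $ab$.
- A *special* letter is $(\{a\},\{b,b'\})$ for a small rule $ab\leftrightarrow ab'$, or $(\{a,a'\},\{b\})$ for a small rule $ab\leftrightarrow a'b$.
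- An *end* letter is $(\{e\},\emptyset)$ for an end symbol $e$. Those of $e_0$ and $e_1$ are $z_0$ and $z_1$.

A pair of letters is in $E$ if they are not both special and the right set of the first meets the left set of the second. The common symbol is then unique. An $E$-word of length $n\ge2$ thus spells a string $y_1\cdots y_{n-1}$, where $y_i$ lies between letters $i$ and $i+1$.

Every letter with $\square$ or $e_0$ in its right set has left set $\{\square\}$. So a word ending in $z_0$ spells $\square\cdots\square e_0$, and its first letter has left set $\{\square\}$. That letter never changes, and we prepend $y_0=\square$.

Now follow a sequence of changes from such a word. We maintain that $y_{n-1}$ is an end symbol, so that the last letter is an end letter. Changing letter $i$ can affect only $y_{i-1}$ and $y_i$.

- If $y_{i-1}$ changes, then letter $i-1$ is special, and its small rule is applied to $y_{i-2}y_{i-1}$.
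- If $y_i$ changes, then letter $i+1$ is special and hence not last. Its small rule is applied to $y_iy_{i+1}$.

Small rules turn end symbols into end symbols, so the invariant persists. If the sequence reaches a word ending in $z_1$, the machine therefore halts.

Conversely, suppose that it halts, and take $n$ large enough that the first letter is never affected. All strings along the forward run consist of legal pairs. To apply a small rule, turn the corresponding plain letter into the special letter, update the neighbor that shares the changing symbol, and make the special letter plain again. This links a word ending in $z_0$ to one ending in $z_1$. ∎

**Proof of Lemma 7.3.** Every job after an agent's first needs at least $2Q$ unwasted steps. By the law of large numbers, throughput is the rate of completed jobs times the mean number of goals per job.

Suppose that no step is wasted and that the agents begin jobs alternately, $Q$ steps apart. Their walks are then forced, except for the directions of the crossings. The second half of each job $a$ overlaps the first half of the next job $b$. We need two facts about such an overlap.

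1. *The agents see each other exactly when $(a,b)\notin E$, and then they do so before the crossing.* If neither job is $\sigma$, they come within distance two only when both probe, which happens exactly when $b$ probes in slot $a$. If $a=\sigma\ne b$, both probe in slot $\sigma$. If $b=\sigma$, the probe of $a$ ends next to $o$. At the boundary between overlaps, the agents are at distance at least four.
2. *They avoid collisions exactly when simultaneous crossings have the same orientation.* Probes stop short of $o$. When two $\sigma$ jobs overlap, the first leaves $o$ toward $s_2$ as the second enters from the other side.

The second crossing of every job is free. A centralized policy can therefore run with no waste after an initial delay. In that delay the agent at $s_2$ waits, probes in slot $\sigma$, and crosses, as if it were finishing a job $\sigma$. So $\lambda^*$ is the throughput without waste.

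*Suppose that $E$ is not ambiguous.* Start in the same way, and let $b_1,b_2,\dots$ be the jobs in order. At the crossing of $b_{n-1}$ and $b_n$, let $j\le n$ be the last index such that the agents met in the overlap of $b_{j-1}$ and $b_j$. Then $b_j\cdots b_n$ is an $E$-word.

Each agent knows $j$, $b_j$ and its own jobs. The positions it does not know are pairwise nonadjacent, so they can be changed one at a time. All $E$-words consistent with this knowledge are therefore linked, and both agents know the class of linked words.

They go counterclockwise exactly when this class contains a word ending in $z_1$. They agree, and since $E$ is not ambiguous, they respect the forced crossings of $z_0$ and $z_1$. Hence $\lambda^{GD}_2=\lambda^*$.

*Suppose that $E$ is ambiguous.* Fix a sequence of $E$-words of length $n$ that links an ending $z_0$ to an ending $z_1$. Fix any group decentralized policy, its random bits and any history.

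Let all jobs drawn in the next $10Q$ steps be $\sigma$. If there is no waste, each agent occupies $o$ for $Q$ consecutive times out of every $2Q$. So they begin their jobs exactly $Q$ steps apart. Now, for each word of the sequence, consider the run in which the next $n$ jobs are its letters. Suppose that none of these runs wastes a step.

Two consecutive words differ in a single job, which is not the first. By fact 1, the agents do not meet from the time the second job is drawn until the last overlap ends. The agent that does not hold the differing job has the same observations in both runs, so it chooses the same orientation in the last overlap. By fact 2, its partner does too. The orientation is thus constant along the sequence. But it is clockwise for $z_0$ and counterclockwise for $z_1$, a contradiction.

So some choice of the next $n+O(1)$ jobs forces a wasted step. In every window of $O(nQ)$ steps, waste therefore has conditional probability at least $|\Sigma|^{-n-O(1)}$. This bound does not depend on the policy, and hence $\lambda^{GD}_2<\lambda^*$. ∎
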